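# Whiten Locally: A Convex Objective Against Linear Masking in Transfer Operator Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral model of a system with many components spends its coordinates on products of slow modes, and can lose a fast component altogether. Kozdoba and Mannor call this linear masking and propose to maximize a $\chi^2$ dependence instead. Their objective has no learning guarantee, and we show that it can prefer an almost constant encoder to an almost perfect one.

We give an objective that is concave in the Gram kernel of the embedding. It rewards predictable variance and penalizes the covariance of the embedding *conditional on the present state*. Averaging this covariance before penalizing it returns the spectral method. Averaging afterwards removes the products.

We prove three results, each for arbitrary decodable observations. For independent components of any kind, the optimal value is exactly additive. For $N$ synchronously updated binary components, with interactions and an initial law that are close to independent per component, the maximizers over binary features consist of the true components. The allowed coupling strength depends on the time scales but not on $N$. For additive Gaussian noise and any drift whose values have full support and finite variance, a constrained version recovers the latent state up to a rigid motion.

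The objective can be optimized with polynomially many samples and calls to a single-feature oracle. Each sample needs several conditionally independent futures. In the binary case four suffice, or three consecutive frames if the chain is reversible and the class includes the true predictors.

## 1 Introduction

The usual way to reduce a stochastic dynamical system is to keep the leading singular functions of its transfer operator (Wu and Noé, 2020). Kozdoba and Mannor (2026) explain why this fails when the system has many components. Products of slow singular functions are again slow, and there may be exponentially many of them ahead of the first mode of a fast component. They argue that a representation should pay for the *generators* of the dynamics and obtain the products for free.

Their remedy is to maximize the $\chi^2$ dependence between the embedded present and future. They prove that a low-dimensional maximizer exists. The cost of finding it is left open: the score grows exponentially with the number of components, and they report that joint ascent over encoder and critic can stall from a cold start. We ask whether the generators solve a convex problem of polynomial size.

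**Products are locally linear.** A spectral method counts $fg$ as new because it can be uncorrelated with $f$ and $g$ over the whole state space. Given the present state, however, the future value of $fg$ fluctuates to first order like a linear combination of $f$ and $g$. The coefficients depend on the state, so averaging over states hides the redundancy. The covariance conditional on the present still shows it.

**The objective.** This suggests maximizing
$$
J(\phi)=\operatorname{Var}\big(\mathbb E[\phi(X')\mid X]\big)-\mathbb E\,\operatorname{tr}h\big(\operatorname{Cov}(\phi(X')\mid X)\big)
$$
for a convex penalty $h$. No critic or density ratio is involved, and the dimension of $\phi$ is not fixed in advance. With a quadratic $h$, moving the outer expectation inside $h$ makes the scaled singular functions optimal. The difference between modes and generators is thus the position of one expectation.

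**Guarantees.** For independent components the program separates into one program per component, so no component can displace another (Theorem 4.2). Our main result treats interaction. For weakly coupled binary components with synchronous updates, the maximizer over binary features is *exactly* the set of true components (Theorem 4.3). Each component may interact at a strength that does not shrink with $N$, so the system need not be close to a product in total variation. With Gaussian transition noise the interactions may be strong (Theorem 4.4).

**Practical modeling.** The objective is estimated from bursts, that is, several futures simulated from one state. For the quadratic penalty, a reversible trajectory can replace the bursts if predictors are learned alongside the features. A greedy algorithm adds one feature at a time, and its cost does not depend on the number of modes (Theorem 4.5). For the binary systems above, the numbers of samples and oracle calls are polynomial in $N$ and in the time scales (Corollary 4.6).

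## 2 Related Work

VAMP (Wu and Noé, 2020) and the spectral contrastive loss (HaoChen et al., 2021) normalize features by a global covariance and select a leading singular subspace. Xu (2026) gives related failures at the global optimum of Gaussian-regularized predictive objectives. Redundant modes can be removed sequentially (Sprekeler et al., 2014) or filtered by a local rank criterion (Chen and Meilă, 2019). Mardt et al. (2022) learn a decomposition whose number of components is specified beforehand.

Closest in spirit are the local covariance method of Singer and Coifman (2008) and the local conformal autoencoder of Peterfreund et al. (2020). Both use the covariance of small bursts, and the idea of whitening locally comes from them. Their analysis treats the bursts as infinitesimal. We work at a finite lag, where components may jump, and replace whitening by a convex penalty. Bursts are also the input of Bittracher et al. (2018).

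Closest in machinery is maximum variance unfolding (Weinberger and Saul, 2006). Theorem 4.4(a) is a noisy version of its recovery argument for convex domains (Arias-Castro and Pelletier, 2013). Its duality with weighted Poincaré inequalities is due to Sun et al. (2006); see also Cui et al. (2024). We also use the Efron–Stein inequality and the argument of Friedgut, Kalai and Naor (2002). We are not aware of an earlier convex objective with the additivity of Theorem 4.2 or the exactness of Theorem 4.3.

In nonlinear ICA, Hyvärinen and Morioka (2017) and Hälvä et al. (2021) identify independent sources under smooth mixing, and Lyu and Fu (2022) analyze a contrastive estimator with finite samples. Misra et al. (2021) learn factored latent states when the factors emit disjoint blocks of the observation. Amortila et al. (2024) show that tractable latent dynamics need not stay tractable under rich observations. We adopt their decodable observation model.

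## 3 Preliminaries

**The coupling.** Let $(X,X')$ be a present and a future state, with marginals $\mu,\mu'$. Write $P_x$ for the law of $X'$ given $X=x$, and $Tf(x)=\int f\,dP_x$. We assume stationarity or reversibility only where stated.

**Observations.** In the recovery theorems there is a latent pair $(S,S')$. Given this pair, $X$ and $X'$ are drawn independently from laws depending on $S$ and on $S'$ respectively. The observations are *decodable*: $S$ is a function of $X$, and $S'$ is a function of $X'$. They are otherwise arbitrary. This includes invertible warps and state-dependent nuisance noise.

**Embeddings.** An embedding is a finite or countable family $\phi=(\phi_j)$ of real functions of $X'$ with $\mathbb E|\phi|^2<\infty$. The variance of a vector means the trace of its covariance. Define
$$
\Gamma_\phi(x)=\operatorname{Cov}(\phi(X')\mid X=x),\qquad
G_\phi(x)=\sum_j\big(\phi_j-T\phi_j(x)\big)^{\otimes2},\qquad
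K_\phi=\sum_j(\phi_j-\mathbb E\phi_j)^{\otimes2}.
$$
The *local Gram operator* $G_\phi(x)$ acts on $L^2(P_x)$ and has the same nonzero eigenvalues as $\Gamma_\phi(x)$. The *Gram operator* $K_\phi$ acts on $L^2(\mu')$ and determines $\phi$ up to an affine isometry. We write $\oplus$ for concatenation.

**Penalties.** A penalty is a convex nondecreasing function $h$ on $[0,\infty)$ with $h(0)=0$. We use two in particular:
$$
h_{\rm q}(t)=\delta t+\tfrac12t^2,\qquad h_\beta(t)=\delta t+\tfrac\beta2(t-1)_+^2 .
$$
For a positive trace-class $G$ and an orthonormal family $(e_a)$, Jensen's inequality gives Peierls' inequality
$$
\sum_a h(\langle e_a,Ge_a\rangle)\le\operatorname{tr}h(G), \tag{1}
$$
with equality for an eigenbasis. Hence $\operatorname{tr}h$ is convex and monotone.

## 4 Framework and Results

### 4.1 General Results

**The local objective.** Set
$$
J(\phi)=\operatorname{Var}(T\phi)-\mathbb E\operatorname{tr}h(\Gamma_\phi(X)),\qquad V=\sup_\phi J(\phi).
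$$
An *$\varepsilon$-maximizer* is an embedding with $J(\phi)\ge V-\varepsilon$.

**Proposition 4.1 (Any coupling).**

(a) For every penalty and $t\in[0,1]$, $J(\sqrt t\,\phi\oplus\sqrt{1-t}\,\psi)\ge tJ(\phi)+(1-t)J(\psi)$. That is, $J$ is concave in the Gram operator.

(b) With penalty $h_{\rm q}$, every $\varepsilon$-maximizer $\phi$ satisfies, for all $g$ with $|g|\le1$,
$$
\operatorname{Var}(Tg)\le\mathbb E\,|\operatorname{Cov}(\phi,g\mid X)|^2+\delta\,\mathbb E\operatorname{Var}(g\mid X)+\sqrt{2\varepsilon}.
$$

(c) With penalty $h_{\rm q}$, let $\phi$ be a local maximizer, in the sup norm, among bounded maps into $\mathbb R^m$. If its covariance matrix is singular, then $J(\phi)=V$.

By (b), every sufficiently predictable observable is locally correlated with the embedding. By (c), a local maximum in function space is global as soon as one coordinate is spare.

### 4.2 Recovery

**Independent components.** Suppose $(S,S')$ consists of independent pairs $(S_i,S_i')$, $i\le N$, on arbitrary state spaces. Let $V_i$ be the optimal value for pair $i$ alone.

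**Theorem 4.2 (Products are never bought).**

(a) For every penalty, $V=\sum_iV_i$.

(b) Take $h_{\rm q}$ with $\delta>0$. Suppose each conditional law of $S_i'$ given $S_i$ is at least $p>0$ times the marginal law of $S_i'$. Let $\psi=\bigoplus_i\psi_i$, where $\psi_i$ is a function of $S_i'$. If $\phi$ and $\psi$ are both $\varepsilon$-maximizers, then
$$
\|K_\phi-K_\psi\|_{\rm HS}\le\zeta:=\frac{3\sqrt\varepsilon}{p}+\frac{6}{p^2}\sqrt{\frac{\varepsilon\operatorname{Var}\phi}{\delta}} .
$$
Every unit eigenfunction of $K_{\psi_i}$ with eigenvalue $a>0$ is within $\zeta/a$ in $L^2$ of an affine function of $\phi$. Moreover, $V_i>0$ exactly when $\rho_i^2/(1-\rho_i^2)>\delta$, where $\rho_i$ is the maximal correlation of pair $i$.

Taking $\varepsilon=0$ shows that, when the components have maximizers, the joint maximizer is their concatenation up to an isometry. Whether a component is represented depends on that component alone.

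**Weakly interacting components.** Now let $S,S'\in\{\pm1\}^N$. Given $S=s$, the spins $S_i'$ are independent with means $m_i(s)$, as in dynamic graphical models (Olsson and Noé, 2019). Write $s^j$ for $s$ with spin $j$ flipped, and $\partial_ju(s)=s_j(u(s)-u(s^j))/2$. Fix $\lambda,p\in(0,1)$ and assume:

- **(W1)** $m_i(s)=\lambda_is_i+e_i(s)$, where $\lambda\le|\lambda_i|\le1-p$ and $|e_i|\le\kappa$. The matrix $\big(\max_s|\partial_je_i(s)|\big)_{ij}$ has all row and column sums at most $\kappa$.
- **(W2)** $|\mathbb E[S_j\mid S_{-j}]|\le\kappa$ for all $j$, and $\operatorname{Var}u(S)\le(1+\kappa)\sum_j\mathbb E(\partial_ju)^2$ for all $u$.

Here $\lambda$ measures the predictability of the fastest spin, $p$ the relaxation rate of the slowest, and $\kappa$ the coupling per spin. Section 5 gives a stationary example.

Let $\mathcal D=\{\pm1,\pm S_1',\dots,\pm S_N'\}$. For a $\pm1$-valued feature $f$ of $X'$, put $D(f)=\min_{d\in\mathcal D}\Pr(f\ne d)$. For nonnegative weights $w$ on finitely many features, put $\phi_w=(\sqrt{w_f}\,f)_f$.

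**Theorem 4.3 (Exact recovery under weak coupling).** There are constants $c,C>0$, with $C$ and $1/c$ polynomial in $1/\lambda$ and $1/p$ and independent of $N$, for which the following holds. Assume (W1) and (W2) with $\kappa\le c$, and take $h_{\rm q}$ with $\delta=\lambda^2/2$.

There are weights $w_i^*\in[\lambda^2/4,\,2/p^2]$ such that $\phi^*=(\sqrt{w_i^*}\,S_i')_i$ maximizes $J$ among all embeddings $\phi_w$ built from $\pm1$-valued features. If such an embedding has $J(\phi_w)\ge J(\phi^*)-\varepsilon$ with $0\le\varepsilon\le c$, then:

(a) $\sum_fw_fD(f)\le C\varepsilon$;

(b) for every $i$ there are a feature $f$ with $w_f>0$ and a sign $\epsilon\in\{\pm1\}$ such that $\Pr(f\ne\epsilon S_i')\le C\varepsilon$.

At $\varepsilon=0$, every spin appears and every nonconstant coordinate is a spin up to sign and scale. The interaction causes no bias.

**Strong interactions with Gaussian noise.** Let $S'=\theta+\xi\in\mathbb R^N$, where $\theta=F(S)$ and $\xi\sim\mathcal N(0,I)$ is independent of $S$. The drift $F$ is any measurable map such that $\theta$ has full support and finite variance. We pad embeddings with zeros so that they have at least $N$ coordinates.

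**Theorem 4.4 (Gaussian noise).**

(a) The maximum of $\operatorname{Var}(T\phi)$ subject to $\Gamma_\phi(X)\preceq I$ almost surely equals $\operatorname{Var}\theta$. Every maximizer satisfies $O^{\top}\phi(X')=S'+b$ for a linear isometry $O$ and a constant $b$.

(b) Take $h_\beta$ with $\delta,\beta>0$. Suppose a symmetric matrix field $\tau$ satisfies $2\delta I\preceq\tau\preceq\Lambda I$ and
$$
\operatorname{Var}g(\theta)\le\mathbb E\langle\nabla g,\tau\nabla g\rangle(\theta)\qquad\text{for all smooth square-integrable }g. \tag{2}
$$
Put $\Delta=\mathbb E\operatorname{tr}\tau-\operatorname{Var}\theta$. If $J(\phi)\ge J(S')-\varepsilon$, then for some linear isometry $O$ and constant $b$,
$$
\mathbb E\,|\phi(X')-OS'-b|^2\le\frac{12(1+\Lambda)^2}{\delta}\Big(\varepsilon+\Delta+\frac{2N\Lambda^2}{\beta}\Big).
$$

Part (b) involves $F$ only through the law of $\theta$. In one dimension, the Stein kernel satisfies (2) with $\Delta=0$ (Saumard, 2019). It is bounded above and below when the potential is a quadratic plus a bounded function, which allows several wells. The property $\Delta=0$ passes to products and to invertible linear images. Fathi (2019) constructs such kernels for more general laws.

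### 4.3 Estimation

Let $\mathcal F$ be a finite class of $[-1,1]$-valued features, and let $W=\{w\ge0:\sum_fw_f\le B\}$. An *oracle call* approximately maximizes, over one feature $f\in\mathcal F$, a given quadratic form in the values of $f$ on the data. This is a reweighted rank-one spectral problem.

**Theorem 4.5 (Polynomial samples and oracle calls).** Let $B,\beta\ge1$, $\delta\in[0,1]$ and $\varepsilon,\alpha\in(0,1)$. Consider any coupling and one of three sampling modes:

1. The penalty is $h_{\rm q}$, and a sample is a state with four conditionally independent futures.
2. The penalty is $h_{\rm q}$, and a sample is three consecutive states of a stationary reversible Markov chain. Here $\mathcal F$ consists of pairs $(f,v)$ of a feature and a predictor, both $[-1,1]$-valued.
3. The penalty is $h_\beta$, and a sample is a state with $O(\beta B^2/\varepsilon)$ conditionally independent futures.

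In modes 1 and 2 set $\beta=1$. There is an algorithm that makes $L=O(\beta B^2/\varepsilon)$ oracle calls of additive accuracy $\varepsilon/(4B)$ and uses
$$
O\Big(\beta^2B^4\varepsilon^{-2}\big(L\log(|\mathcal F|+2)+\log(1/\alpha)\big)\Big)
$$
independent samples. It returns $\hat w$ with at most $L$ nonzero entries such that, with probability at least $1-\alpha$,
$$
J(\phi_{\hat w})\ge\max_{w\in W}J(\phi_w)-\varepsilon .
$$
In mode 2, the maximum is over weights supported on pairs with $v=Tf$.

**Corollary 4.6.** Under the hypotheses of Theorem 4.3, let $\mathcal F$ be a class of $\pm1$-valued features containing the $N$ spins. For $\eta\in(0,1)$, mode 1 succeeds with
$$
\operatorname{poly}(N,1/\lambda,1/p,1/\eta)\cdot\log\big((|\mathcal F|+2)/\alpha\big)
$$
samples and $\operatorname{poly}(N,1/\lambda,1/p,1/\eta)$ oracle calls. Success, which has probability at least $1-\alpha$, means that $N$ of the returned features, suitably signed, equal the whole vector $S'$ with probability at least $1-\eta$. The same holds in mode 2 if the chain is stationary and reversible and the class contains the pairs $(S_i',m_i)$.

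*Proof.* Combine Theorems 4.3 and 4.5 with $B=2N/p^2$ and $\varepsilon=\min\{c,\eta/(CN)\}$, and take a union bound over the spins. ∎

### 4.4 Connection with Other Objectives

**The span.** Replace the penalty term by $\operatorname{tr}h_{\rm q}(\mathbb E\Gamma_\phi)$. Suppose $A=T^*T$, restricted to centered functions, is trace class with norm below one. With $\tilde K=(I-A)^{1/2}K_\phi(I-A)^{1/2}$, the objective becomes
$$
\operatorname{tr}\big[(A(I-A)^{-1}-\delta)\tilde K\big]-\tfrac12\|\tilde K\|_{\rm HS}^2 .
$$
Its maximizer is $\tilde K=(A(I-A)^{-1}-\delta)_+$. It spends a coordinate on every singular function with $\sigma^2/(1-\sigma^2)>\delta$, products included.

**The $\chi^2$ score.** Write $R(\phi)=1+\chi^2(\phi(X);\phi(X'))$ for the objective of Kozdoba and Mannor. Its exact maximizer loses nothing. Near-maximizers can lose almost everything, because exponentially rare states can dominate the score.

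**Proposition 4.7.** There is a stationary reversible system of $N$ independent two-state components, with $R(\mathrm{id})=(5/4)^N$, that has the following two encoders.

- One is constant with probability at least $1-e^{-N/80}$, and scores at least $(1-2e^{-N/80})R(\mathrm{id})$.
- The other returns the exact state with probability at least $1-e^{-N/80}$, and scores at most $1+2e^{-N/80}R(\mathrm{id})$.

## 5 A Worked System

Consider the synchronous kinetic Ising chain with $m_i(s)=\tanh((Hs)_i)$. Here $H$ is symmetric, $\tanh H_{ii}=\lambda_i$, and the off-diagonal absolute row sums are at most $\kappa'$. The chain is reversible, with stationary law proportional to $\prod_i\cosh((Hs)_i)$.

Since $\tanh$ is $1$-Lipschitz, (W1) holds with $\kappa=O(\kappa')$. Up to a constant, the stationary log-density is
$$
\sum_i\log\cosh\Big(H_{ii}+\sum_{j\ne i}H_{ij}s_is_j\Big).
$$
The first two derivatives of $\log\cosh$ are bounded by one. So the conditional biases and the Dobrushin row sums of this law are $O(\kappa')$. If these row sums are at most $a<1$, then $\operatorname{Var}u\le(1-a)^{-1}\sum_j\mathbb E\operatorname{Var}(u\mid S_{-j})$ (Wu, 2006). This gives (W2), so Corollary 4.6 applies for small $\kappa'$, with passive triples as data.

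For comparison, switch the coupling off. Give $N-1$ spins correlation $1-p$ and the last one correlation $\lambda$. Every product of $k$ slow spins with $(1-p)^k>\lambda$ precedes the fast spin in the spectrum. With $p=1/N$ and $\lambda=1/4$, this includes all $2^{N-1}$ products. Corollary 4.6 recovers the fast spin at cost polynomial in $N$.

## 6 Conclusion, Limitations, and Future Work

Penalizing the conditional covariance yields a convex problem in which independent components do not compete. For weakly coupled binary components it recovers each one exactly, with polynomially many samples and oracle calls.

The method needs conditionally independent futures, and we prove nothing for isolated transition pairs. The algorithm is efficient relative to an oracle, which may itself be hard to implement for neural networks. Theorem 4.2 reduces the problem to single components, but we do not prove that a general component's maximizer separates all of its states. Theorem 4.3 requires synchronous updates, binary features, and coupling that is small relative to the time scales. Extending it to continuous-time interactions observed at a fixed lag is the natural next step. We report no experiments.

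# Supplementary Material

## Contents

- **A.** The quadratic identity and Proposition 4.1.
- **B.** Independent components (Theorem 4.2).
- **C.** Weak coupling (Theorem 4.3).
- **D.** Gaussian noise (Theorem 4.4).
- **E.** The algorithm (Theorem 4.5).
- **F.** Rare states and the $\chi^2$ score (Proposition 4.7).

## A The Quadratic Identity

For the penalty $h_{\rm q}$, define the quadratic form
$$
Q_\phi(g)=\mathbb E|\operatorname{Cov}(\phi,g\mid X)|^2+\delta\,\mathbb E\operatorname{Var}(g\mid X)-\operatorname{Var}(Tg).
$$
We have $\langle G_\phi,G_g\rangle_{\rm HS}=|\operatorname{Cov}(\phi,g\mid X)|^2$. Expanding $\|G_\psi\|_{\rm HS}^2$ around $G_\phi$ therefore gives, whenever both scores are finite,
$$
J(\psi)-J(\phi)=\sum_jQ_\phi(\phi_j)-\sum_jQ_\phi(\psi_j)-\tfrac12\mathbb E\|G_\psi-G_\phi\|_{\rm HS}^2. \tag{3}
$$

*Proof of Proposition 4.1.* (a) Under this mixture, both $\operatorname{Var}(T\phi)$ and $G_\phi(x)$ are affine in $t$, and $\operatorname{tr}h$ is convex.

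(b) By (3), for every $t>0$,
$$
\varepsilon\ge J(\phi\oplus\sqrt t\,g)-J(\phi)=-tQ_\phi(g)-\tfrac{t^2}2\,\mathbb E\big[\operatorname{Var}(g\mid X)^2\big]\ge-tQ_\phi(g)-\tfrac{t^2}2 .
$$
Optimizing over $t$ gives $Q_\phi(g)\ge-\sqrt{2\varepsilon}$.

(c) We use the rank-deficiency argument of Burer and Monteiro (2005). Rotate $\phi$ so that one coordinate is constant, and add $\sqrt t\,g$ to that coordinate. The equality in (b) and local maximality give $Q_\phi(g)\ge0$ for bounded $g$. Since $\phi$ is bounded, this extends to $L^2$ by continuity. Stationarity under scaling gives $\sum_jQ_\phi(\phi_j)=0$. Now (3) yields $J(\psi)\le J(\phi)$ for all $\psi$. ∎

## B Proof of Theorem 4.2

Realize $X'$ as a function of $S'$ and an independent noise variable, and regard that noise as one more component with a trivial present. Its optimal value is zero, and it satisfies the minorization in (b). Every embedding of $X'$ is then an embedding of a product system.

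**Additivity.** Concatenating embeddings of the components makes $\Gamma$ block diagonal. Hence $V\ge\sum_iV_i$.

For the converse, fix $\phi$ and write $u=T\phi$. Let $P_j$ be the transition kernel of component $j$, and define
$$
\phi^{i,s}(y)=\int\phi(y,y_{-i})\prod_{j\ne i}P_j(dy_j\mid s_j).
$$
This is an embedding of component $i$ that depends only on $s_{-i}$. Its conditional mean at $s_i$ is $u(s)$.

In $L^2(P_s)$, let $\Pi_i$ project onto the centered functions of $S_i'$. These projections are mutually orthogonal, and $\Pi_iG_\phi(s)\Pi_i$ is the local Gram operator of $\phi^{i,s}$. Put
$$
n_s=\operatorname{tr}G_\phi(s)-\sum_i\operatorname{tr}\Pi_iG_\phi(s)\Pi_i\ge0 .
$$
Apply (1) to the penalty $h(t)-h'(0)t$, using the eigenvectors of these blocks. This gives
$$
\operatorname{tr}h(G_\phi(s))\ge\sum_i\operatorname{tr}h(\Pi_iG_\phi(s)\Pi_i)+h'(0)\,n_s .
$$
The Efron–Stein inequality states that $\operatorname{Var}u\le\sum_i\mathbb E\operatorname{Var}(u\mid S_{-i})$. Writing $J_i$ for the objective of component $i$, we conclude that
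$$
J(\phi)\le\sum_i\mathbb E\,J_i(\phi^{i,S})-h'(0)\,\mathbb En_S\le\sum_iV_i-h'(0)\,\mathbb En_S. \tag{4}
$$
This proves (a).

**A near-maximizer is nearly additive.** Assume the hypotheses of (b), and center $\phi$. Write $\phi=\phi^1+\phi^2$, where $\phi^1$ is the orthogonal projection onto sums of single-component functions.

Let $A_i=T_i^*T_i$. The minorization gives $\operatorname{Var}(g\mid s_i)\ge p\operatorname{Var}g$ for functions of component $i$. Thus $A_i\preceq1-p$ on centered functions. Expanding the conditional variances,
$$
\mathbb En_S=\Big\langle\phi,\Big(I-\prod_iA_i-\sum_i(I-A_i)\prod_{j\ne i}A_j\Big)\phi\Big\rangle .
$$
The $A_i$ commute. At joint spectral values $(a_i)$, the middle expression is the probability that at least two of a family of independent events with probabilities $1-a_i$ occur. It is nonnegative, and it is at least $p^2$ on each term of the Hoeffding decomposition involving two or more components. By (4),
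$$
\operatorname{Var}\phi^2\le\varepsilon/(\delta p^2).
$$
Put $z=3p^{-1}\sqrt{\varepsilon\operatorname{Var}\phi/\delta}$. Expanding the Gram operators and using Cauchy–Schwarz,
$$
\max\big\{\|K_\phi-K_{\phi^1}\|_{\rm HS},\ \mathbb E\|G_\phi-G_{\phi^1}\|_{\rm HS}\big\}\le2\sqrt{\operatorname{Var}\phi^1\operatorname{Var}\phi^2}+\operatorname{Var}\phi^2\le z .
$$

**From local to global.** The embedding $(\phi\oplus\psi)/\sqrt2$ has score
$$
\tfrac12J(\phi)+\tfrac12J(\psi)+\tfrac18\mathbb E\|G_\phi-G_\psi\|_{\rm HS}^2\le V .
$$
Hence $\mathbb E\|G_\phi-G_\psi\|_{\rm HS}\le\sqrt{8\varepsilon}$.

For additive $g$, summing the component bounds gives $\operatorname{Var}(g\mid s)\ge p\operatorname{Var}g$. So the map $g-Tg(s)\mapsto g-\mathbb Eg$ has norm at most $p^{-1/2}$ on additive functions. It carries the local Gram operators of $\phi^1$ and $\psi$ to their global ones. Therefore
$$
\|K_{\phi^1}-K_\psi\|_{\rm HS}\le p^{-1}\mathbb E\|G_{\phi^1}-G_\psi\|_{\rm HS}\le p^{-1}(\sqrt{8\varepsilon}+z).
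$$
Adding $z$ proves the bound $\zeta$.

If $K_{\psi_i}e=ae$ with $a>0$ and $\|e\|=1$, then $K_\psi e=ae$. Thus $\|e-K_\phi e/a\|\le\zeta/a$, and $K_\phi e$ is an affine function of $\phi$.

Finally, by scaling, $V_i>0$ exactly when some bounded $g$ has $\operatorname{Var}(T_ig)>\delta\,\mathbb E\operatorname{Var}(g\mid S_i)$. This is the stated condition on $\rho_i$. ∎

## C Proof of Theorem 4.3

*Sketch.* We choose $w^*$ so that $Q=Q_{\phi^*}$ vanishes on each spin. By (3), it suffices to show $Q(f)\ge cD(f)$ for every binary feature $f$. Write $f=d+e$ with $d\in\mathcal D$. The quadratic term $Q(e)$ is at least a constant times $D(f)$. The interaction contributes a linear term of size $\kappa\|e\|_1$. For binary features $\|e\|_1=2D(f)$, so small coupling cannot move the optimum.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ depend polynomially on $\lambda,p$ and their inverses, and $\kappa$ is sufficiently small in the same sense.

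Fix $s$, and define
$$
\sigma_i^2=1-m_i(s)^2\ge p/2,\qquad \chi_i=\frac{S_i'-m_i(s)}{\sigma_i},\qquad \hat g(A)=\mathbb E\Big[g\prod_{i\in A}\chi_i\,\Big|\,S=s\Big].
$$
The products of the $\chi_i$ are orthonormal under $P_s$. Also set
$$
\gamma_i=\frac{\lambda_i^2}{1-\lambda_i^2},\qquad n(g)=\mathbb E\Big[\operatorname{Var}(g\mid S)-\sum_i\hat g(i)^2\Big].
$$
Thus $n(g)$ is the average conditional variance that is not linear in $S'$. It includes the variance due to observation noise.

**Lemma C.1.** For every square-integrable $g$,
$$
\operatorname{Var}(Tg)\le\sum_j\gamma_j\,\mathbb E\hat g(j)^2+C\kappa\,\mathbb E\operatorname{Var}(g\mid S), \tag{5}
$$
$$
\operatorname{Var}(Tg)\le C\,\mathbb E\sum_{A\ne\emptyset}2^{-|A|}\hat g(A)^2. \tag{6}
$$
In particular, $\operatorname{Var}g\le C\,\mathbb E\operatorname{Var}(g\mid S)$.

*Proof.* Let $b_{ij}=(m_i(s^j)-m_i(s))/\sigma_i$. The density of $P_{s^j}$ with respect to $P_s$ is $\prod_i(1+b_{ij}\chi_i)$. Hence
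$$
Tg(s^j)-Tg(s)=\sum_{A\ne\emptyset}\hat g(A)\prod_{i\in A}b_{ij}.
$$
By (W1), $b_{jj}^2/4=\gamma_j+O(\kappa)$, and the off-diagonal absolute row and column sums of $b$ are $O(\kappa)$.

For nonempty $A\ne\{j\}$ let $M_{jA}=2^{|A|/2}\prod_{i\in A}b_{ij}$, and let $M_{j,\{j\}}=0$. The absolute sum of row $j$ is at most
$$
(1+\sqrt2|b_{jj}|)\Big(\prod_{i\ne j}(1+\sqrt2|b_{ij}|)-1\Big)\le C\kappa .
$$
For column $A$, fix $i_0\in A$. Each product contains at most one diagonal factor, and the scaled off-diagonal factors are at most one. So $|M_{jA}|\le C|b_{i_0j}|$ for $j\ne i_0$. The entry with $j=i_0$ is either zero or contains an off-diagonal factor. The absolute column sums are therefore also at most $C\kappa$.

Schur's test gives $\|M\|\le C\kappa$, that is,
$$
\sum_j\big(Tg(s^j)-Tg(s)-b_{jj}\hat g(j)\big)^2\le C\kappa^2\sum_{A\ne\emptyset}2^{-|A|}\hat g(A)^2 .
$$
Substituting this into the variance inequality of (W2) proves (5) and (6). The last claim follows from the law of total variance. ∎

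**Lemma C.2.** Every $\pm1$-valued $f$ satisfies $D(f)\le Cn(f)$.

*Proof.* Write $n=n(f)$ and $\bar f=\mathbb E[f\mid S']$.

*Step 1: the local slopes are nearly constant.* Put $a_i(s)=\hat f(i)/\sigma_i=T(\partial_i\bar f)(s)$. The coefficient of $\partial_i\bar f$ at a set $A\not\ni i$ is $\hat f(A\cup\{i\})/\sigma_i$, and its other coefficients vanish. By (6),
$$
\sum_i\operatorname{Var}a_i\le C\,\mathbb E\sum_{|A|\ge2}|A|\,2^{1-|A|}\hat f(A)^2\le Cn .
$$
Let $\bar a_i=\mathbb Ea_i$. Then
$$
\mathbb E\operatorname{Var}\Big(f-\sum_i\bar a_iS_i'\,\Big|\,S\Big)=n+\sum_i\mathbb E\,\sigma_i^2(a_i-\bar a_i)^2\le Cn .
$$
By Lemma C.1, some affine function $\ell=\bar a_0+\sum_i\bar a_iS_i'$ satisfies $\mathbb E(f-\ell)^2\le Cn$. We may assume this bound is below $1/4$, since otherwise the lemma is trivial.

*Step 2: one slope dominates.* This is the Friedgut–Kalai–Naor argument. Choose $s$ with $\mathbb E[(f-\ell)^2\mid s]\le Cn$, and work under $P_s$. Then $1/2\le\|\ell\|_2\le3/2$, and
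$$
\|\ell^2-1\|_1\le\|\ell-f\|_2\|\ell+f\|_2\le C\sqrt n .
$$
Polynomials $q$ of degree two in the independent bounded variables $\chi_i$ satisfy $\|q\|_4\le C\|q\|_2$ (O'Donnell, 2014, Chapters 9–10). By Hölder's inequality they also satisfy $\|q\|_2\le C\|q\|_1$. So $\operatorname{Var}(\ell^2\mid s)\le Cn$.

Write $\ell=b+\sum_j\alpha_j\chi_j$, with $\alpha_j=\sigma_j\bar a_j$. Since $\chi_j^2=1+t_j\chi_j$ with $|t_j|\le C$,
$$
\operatorname{Var}(\ell^2\mid s)=\sum_j\alpha_j^2\Big[(2b+t_j\alpha_j)^2+2(|\alpha|^2-\alpha_j^2)\Big].
$$
Let $i$ maximize $|\alpha_i|$. For $j\ne i$, the bracket is at least
$$
(2b+t_j\alpha_j)^2+|\alpha|^2\ge c(b^2+|\alpha|^2)\ge c/4 .
$$
Hence $\sum_{j\ne i}\bar a_j^2\le Cn$.

*Step 3: rounding.* Under the unconditional law, Lemma C.1 now gives $\operatorname{Var}\sum_{j\ne i}\bar a_jS_j'\le Cn$. So $\mathbb E(f-k(S_i'))^2\le Cn$ for some function $k$. The sign of $k(S_i')$, with either convention at zero, belongs to $\mathcal D$. Where it differs from $f$, the squared error is at least one. ∎

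**The weights.** Define
$$
w_i^*=\frac{\operatorname{Var}m_i-\delta\,\mathbb E\sigma_i^2}{\mathbb E\sigma_i^4}=\frac{\gamma_i-\delta}{1-\lambda_i^2}+O(\kappa).
$$
These lie in the stated interval, and
$$
w_i^*\sigma_i^2(s)+\delta=\gamma_i+O(\kappa)\quad\text{for every }s. \tag{7}
$$
The spins are conditionally independent, so
$$
Q(g)=\sum_i\mathbb E\big[(w_i^*\sigma_i^2+\delta)\hat g(i)^2\big]+\delta n(g)-\operatorname{Var}(Tg).
$$
By the choice of $w^*$, $Q$ vanishes on $\mathcal D$. By (5) and (7),
$$
Q(g)\ge\delta n(g)-C\kappa\|g\|_2^2\quad\text{for every }g. \tag{8}
$$

**Lemma C.3.** The bilinear form of $Q$ satisfies $|Q(d,e)|\le C\kappa\|e\|_1$ for all $d\in\mathcal D$ and all bounded $e$.

*Proof.* For constant $d$ the form is zero. For $d=S_i'$, we have $Q(d,e)=\mathbb E[q_i\,e(X')]$, where
$$
q_i=(w_i^*\sigma_i^2+\delta)(S_i'-m_i)-(m_i-\mathbb Em_i)=\gamma_i(S_i'-\lambda_iS_i)-\lambda_iS_i+O(\kappa)
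$$
uniformly.

Consider the odds of $S_i$ given $S'$ and $S_{-i}$. By (W2), the prior odds are $e^{O(\kappa)}$. By the column sums in (W1), the spins $S_k'$ with $k\ne i$ together contribute a factor $e^{O(\kappa)}$. The spin $S_i'$ contributes $e^{O(\kappa)}(1+\lambda_iS_i')/(1-\lambda_iS_i')$. Consequently $\mathbb E[S_i\mid X']=\lambda_iS_i'+O(\kappa)$ uniformly, and
$$
\mathbb E[q_i\mid X']=\big(\gamma_i(1-\lambda_i^2)-\lambda_i^2\big)S_i'+O(\kappa)=O(\kappa).\qquad∎
$$

**Conclusion.** For a binary feature $f$, choose a nearest $d(f)\in\mathcal D$ and put $e=f-d(f)$. Then $\|e\|_1=2D(f)$ and $\|e\|_2^2=4D(f)$. Also $n(e)=n(f)$, because $d(f)$ is affine in $S'$. By (8) and Lemmas C.2 and C.3, for small $\kappa$,
$$
Q(f)=2Q(d(f),e)+Q(e)\ge\delta n(f)-C\kappa D(f)\ge cD(f).
$$
Identity (3) now gives
$$
J(\phi^*)-J(\phi_w)\ge c\sum_fw_fD(f)+\tfrac12\mathbb E\|G_{\phi_w}-G_{\phi^*}\|_{\rm HS}^2. \tag{9}
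$$
This proves the optimality of $\phi^*$ and part (a).

For (b), test both local Gram operators against the unit vector $\chi_i$. By (9),
$$
\sum_fw_f\,\mathbb E\hat f(i)^2\ge w_i^*\,\mathbb E\sigma_i^2-\sqrt{2\varepsilon}\ge\lambda^2p/8-\sqrt{2\varepsilon}.
$$
Always $\hat f(i)^2\le1$. If $d(f)\ne\pm S_i'$, then $\hat f(i)=\hat e(i)$, so $\mathbb E\hat f(i)^2\le4D(f)$. By (a), for small $\varepsilon$ the features with $d(f)=\pm S_i'$ therefore carry total weight at least $\lambda^2p/16$. Applying (a) again, one of them has $D(f)\le C\varepsilon$. ∎

## D Proof of Theorem 4.4

Write $u(\theta)=\mathbb E[\phi\mid\theta]$. The function $e^{|\theta|^2/2}\,\mathbb E[|\phi|^2\mid\theta]$ is a Laplace transform that is finite on a dense set, hence everywhere. So $u$ is smooth, and
$$
\nabla u=\mathbb E[\phi\,\xi^\top\mid\theta],\qquad\partial_{jk}u=\mathbb E[\phi\,(\xi_j\xi_k-\mathbf 1_{j=k})\mid\theta].
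$$
Put $M=\nabla u^\top\nabla u$ and $r=\operatorname{tr}\Gamma_\phi-\operatorname{tr}M$. Bessel's inequality for Hermite polynomials gives
$$
\Gamma_\phi\succeq\nabla u\nabla u^\top,\qquad r=\mathbb E\big[|\phi-u-\nabla u\,\xi|^2\mid\theta\big]\ge\tfrac12\sum_{j,k}|\partial_{jk}u|^2. \tag{10}
$$

**Part (a).** The constraint and (10) give $\|\nabla u\|_{\rm op}\le1$ almost surely, and hence everywhere by continuity. For an independent copy $\tilde\theta$,
$$
2\operatorname{Var}u=\mathbb E|u(\theta)-u(\tilde\theta)|^2\le2\operatorname{Var}\theta .
$$
The embedding $S'$ attains equality. Conversely, equality forces $u$ to preserve all distances, so $u=O\theta+b'$ for a linear isometry $O$. Then $\operatorname{Cov}(O^\top\phi,\xi\mid\theta)=I$, while $\operatorname{Cov}(O^\top\phi\mid\theta)\preceq I$. Expanding the square shows that $O^\top(\phi-u)=\xi$ almost surely.

**Part (b).** By (2), (10) and the monotonicity of trace functions,
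$$
J(\phi)\le\mathbb E\Big[\operatorname{tr}\big((\tau-\delta I)M\big)-\delta r-\tfrac\beta2\operatorname{tr}(M-I)_+^2\Big].
$$
Since $\delta I\preceq\tau-\delta I\preceq\Lambda I$,
$$
\operatorname{tr}\big((\tau-\delta I)M\big)\le\operatorname{tr}\tau-\delta N+\Lambda\operatorname{tr}(M-I)_+-\delta\operatorname{tr}(I-M)_+ .
$$
Each eigenvalue $y$ of $(M-I)_+$ satisfies $\Lambda y-\beta y^2/2\le-\delta y+2\Lambda^2/\beta$. Also $J(S')=\operatorname{Var}\theta-\delta N$. Together these give
$$
\mathbb E\big[\operatorname{tr}|M-I|+r\big]\le\eta:=\delta^{-1}\big(\varepsilon+\Delta+2N\Lambda^2/\beta\big).
$$

Inequality (2) implies the ordinary Poincaré inequality with constant $\Lambda$. Apply it to $\nabla u$ using (10), and then to $u-A\theta$, where $A=\mathbb E\nabla u$. This gives
$$
\mathbb E\|\nabla u-A\|_{\rm HS}^2\le2\Lambda\eta,\qquad\operatorname{Var}(u-A\theta)\le2\Lambda^2\eta .
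$$
The three terms in
$$
\phi-AS'=(\phi-u-\nabla u\,\xi)+(\nabla u-A)\xi+(u-A\theta)
$$
are orthogonal. Hence $\operatorname{Var}(\phi-AS')\le(1+2\Lambda+2\Lambda^2)\eta$.

The squared distance from $\nabla u$ to the linear isometries is $\|M^{1/2}-I\|_{\rm HS}^2\le\operatorname{tr}|M-I|$. So some isometry $O$ has $\|A-O\|_{\rm HS}^2\le(4\Lambda+2)\eta$. Finally $\operatorname{Cov}S'\preceq(1+\Lambda)I$, and therefore
$$
\operatorname{Var}(\phi-OS')\le2(1+2\Lambda+2\Lambda^2)\eta+2(1+\Lambda)(4\Lambda+2)\eta\le12(1+\Lambda)^2\eta .\qquad∎
$$

## E Proof of Theorem 4.5

Group the samples into $n$ independent pairs, and mark the second member of each pair with a tilde. From each pair we build a function $\ell(w)$ on $W$ with three properties:

- **(E1)** It is concave, and $|\ell|\le C\beta B^2$.
- **(E2)** For $w,w'\in W$ and $t\in[0,1]$,
$$
\ell(w+t(w'-w))\ge\ell(w)+t\langle\nabla\ell(w),w'-w\rangle-C\beta B^2t^2 .
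$$
- **(E3)** $\mathbb E\ell(w)\le J(\phi_w)$ for every $w$. At the comparator $w^\circ$ attaining the maximum in the theorem, $\mathbb E\ell(w^\circ)\ge J(\phi_{w^\circ})-\varepsilon/4$.

In this section $C$ is an absolute constant. Write $f_a$ for the value of $f$ on the $a$-th future.

**Mode 1.** Take
$$
\ell(w)=\frac12\sum_fw_f\Big[(f_1-\tilde f_1)(f_2-\tilde f_2)-\delta(f_1-f_2)^2\Big]-\frac18\Big(\sum_fw_f(f_1-f_2)(f_3-f_4)\Big)^2 .
$$
Conditional independence gives $\mathbb E\ell(w)=J(\phi_w)$. Properties (E1) and (E2) hold because $\ell$ is a linear function minus the square of a linear function, both $O(B)$ on $W$.

**Mode 2.** By reversibility, the two outer states of a triple are conditionally independent futures of the middle state. Write $f_\pm$ for the values of $f$ on them, and $v$ for the predictor at the middle state. Take
$$
\ell(w)=\sum w_{f,v}\Big[(v-\tilde v)(f_+-\tilde f_+)-\tfrac12(v-\tilde v)^2-\delta(f_+-v)^2\Big]-\frac12\Big(\sum w_{f,v}(f_+-v)(f_--v)\Big)^2 .
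$$
Let $z(X)=\big(\sqrt{w_{f,v}}\,(Tf-v)(X)\big)_{f,v}$. Then
$$
\mathbb E\ell(w)=\operatorname{Var}(T\phi_w)-\operatorname{Var}z-\mathbb E\operatorname{tr}h_{\rm q}(\Gamma_{\phi_w}+zz^\top).
$$
This is at most $J(\phi_w)$, with equality when $z=0$. Properties (E1) and (E2) follow as in mode 1.

**Mode 3.** With $k\ge2$ futures, let $\hat\Gamma_w$ be the unbiased sample covariance of $\phi_w$. Take
$$
\ell(w)=\frac12\sum_fw_f(f_1-\tilde f_1)(f_2-\tilde f_2)-\operatorname{tr}h_\beta(\hat\Gamma_w).
$$
The matrix $\hat\Gamma_w$ has the same nonzero spectrum as a $k\times k$ Gram matrix that is linear in $w$ and has trace at most $2B$. Since $h_\beta'$ is $\beta$-Lipschitz, $\operatorname{tr}h_\beta$ is $\beta$-smooth in the Hilbert–Schmidt norm. This gives (E1) and (E2).

Given $X$, $\hat\Gamma_w$ is a U-statistic of order two whose kernel has norm at most $2B$. So its variance is at most $8B^2/k$. By convexity and smoothness,
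$$
0\le J(\phi_w)-\mathbb E\ell(w)\le4\beta B^2/k .
$$
This gives (E3) for $k\ge16\beta B^2/\varepsilon$.

**Optimization.** Run the Frank–Wolfe method (Jaggi, 2013) on the average $\bar\ell$, starting at zero with steps $t_j=2/(j+2)$. The vertices of $W$ are zero and the single features with weight $B$. In each mode, a partial derivative of $\bar\ell$ is a quadratic form in the data values of one feature, or of one pair. So each step needs one oracle call.

By (E2), the optimality gap $g_j$ obeys
$$
g_{j+1}\le(1-t_j)g_j+t_j\varepsilon/4+C\beta B^2t_j^2 .
$$
Induction gives $g_L\le\varepsilon/4+4C\beta B^2/(L+2)$. This is at most $\varepsilon/2$ for the stated $L$.

**Generalization.** The step sizes are fixed, so the output belongs to a fixed set of at most $(|\mathcal F|+1)^L$ weight vectors. Apply Hoeffding's inequality and a union bound to this set and $w^\circ$. For the stated sample size, $|\bar\ell-\mathbb E\ell|\le\varepsilon/8$ at all these points with probability at least $1-\alpha$. On that event, (E3) gives
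$$
J(\phi_{\hat w})\ge\bar\ell(\hat w)-\varepsilon/8\ge\bar\ell(w^\circ)-5\varepsilon/8\ge J(\phi_{w^\circ})-\varepsilon .\qquad∎
$$

## F Proof of Proposition 4.7

Let each component have stationary law $\pi$ on $\{0,1\}$, with $\pi(1)=1/10$. At each step it keeps its value with probability $1/2$ and is otherwise resampled from $\pi$. Its singular values are $1$ and $1/2$, so $R(\mathrm{id})=(5/4)^N$.

Let $r$ be the density of the coupling with respect to $\mu\otimes\mu$. The probability measure $\nu=r^2\,(\mu\otimes\mu)/R(\mathrm{id})$ records the share of the score carried by each pair of states. It is a product over the components. Under either of its marginals, a component equals one with probability
$$
\frac{1/4+(3/4)(1/10)}{5/4}=0.26 .
$$
Let $E$ be the set of states in which the fraction of ones exceeds $0.18$. By Hoeffding's inequality,
$$
\mu(E)\le e^{-N/80},\qquad\nu(E\times E)\ge1-2e^{-N/80}.
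$$

The score of an encoder is the sum of $\Pr(X\in A,X'\in A')^2/(\mu(A)\mu(A'))$ over pairs of its cells $A,A'$.

The first encoder is the identity on $E$ and takes one new value off $E$. It keeps every term from $E\times E$, which gives the lower bound.

The second encoder is the identity off $E$ and takes one new value on $E$. The cell $E\times E$ contributes at most one. By Cauchy–Schwarz, the remaining cells contribute at most $(1-\nu(E\times E))R(\mathrm{id})$. This gives the upper bound. ∎
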